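# Saddle Avoidance without Constraint Qualifications: A Decentralized Growing-Penalty Method for Tame Problems with Generic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized first-order methods for nonconvex problems with coupled nonlinear constraints are usually shown to approach critical points, assuming regular constraints or bounded multipliers. Such points may be saddles. This paper studies a method that takes one proximal linearization step per iteration on a quadratic relaxation, while the penalty grows to infinity by bounded increments. The data are tame (e.g., semialgebraic or analytic) with locally Lipschitz derivatives, and the cost contains a generic linear term. No constraint qualification is imposed, and multipliers need not exist. For a small enough step, every run that stays in a given ball converges. For any schedule fixed in advance and almost every initial point, such a run follows a path of nondegenerate local minimizers of the relaxed problems. A nearly feasible start with a large initial penalty gives a feasible limit. For $C^2$ data, this limit is then a strict local minimizer of the original problem, unless it lies in a nowhere dense subset of the feasible set determined by the constraints. Examples show that the exceptional subset, the genericity and the advance choice of the schedule cannot be dropped.

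**Index Terms:** decentralized optimization, coupled nonlinear constraints, proximal linearization, saddle points, constraint qualifications.

## I. Introduction

Networked systems such as power grids and multi-zone buildings are governed by nonlinear equations that couple neighboring agents. A decentralized method for them should use cheap local steps, satisfy the equations in the limit, and end at a point that cannot be improved locally.

Yang, Hu and Spanos [1] addressed the first requirement with their proximal linearization-based decentralized method (PLDM). They soften the coupling by a fixed quadratic penalty, assume bounded multipliers, and aim at $\epsilon$-critical points. They note that exactness calls for an infinite penalty and that a critical point may be a saddle, and their experiments seek local optima from random initial points. This suggests the question studied here: *if the penalty is sent to infinity during the run, does a randomly initialized linearized method find a local minimizer, even when the coupled constraints are not regular?*

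### A. Related Works

The relevant results concern *(i)* first-order convergence, *(ii)* saddle avoidance, and *(iii)* generic problems.

Bolte, Sabach and Teboulle [2] proved convergence of bounded Lagrangian sequences under uniform regularity, using an additive penalty rule. Liu et al. [3] derive bounded multipliers and whole-sequence convergence from a uniform linear independence constraint qualification (LICQ). With growing penalties, the two-level method [4] and the single-loop method [5] have subsequential guarantees, with stationarity under a constraint qualification. Xu, Li and Pong [6] obtain whole-sequence convergence of a quadratic penalty method in a setting where the multiplier estimates stay bounded. These conclusions are of first order.

Randomly initialized gradient descent avoids strict saddles of a fixed objective [7], also with vanishing steps [8]. The same holds for primal-dual methods with linear constraints [9]. The closest result is that of Swenson et al. [10], who treat a continuous-time flow with a growing penalty on a linear consensus constraint. Second-order sequential optimality conditions need no constraint qualification [11], but they are obtained there by solving subproblems to second order.

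Generic perturbations make optimality conditions nondegenerate [12], [13]. Drusvyatskiy, Ioffe and Lewis [14] showed that the critical points of a generically tilted semialgebraic function lie on finitely many smooth branches. Davis and Drusvyatskiy [15] proved generic saddle avoidance for proximal methods. We borrow the idea of branches from [14].

These results do not pass to an infinite penalty $\rho$. In the limit, the iteration fixes every feasible point and no longer sees the cost. Without regularity, the Hessian eigenvalues also spread over several powers of $\rho$, and saddles and minimizers of the relaxation can merge.

### B. Our Contributions

We keep the quadratic relaxation, the proximal linearization and the additive penalty update of [1], and drop its consensus copies and dual recursion. For tame data with locally Lipschitz derivatives, a generic linear term in the cost, and runs confined to a ball on which the step is small enough, we prove the following.

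- Every run converges, even if the bounded penalty increments are chosen adaptively (Theorem 1).
- For a schedule fixed in advance and almost every initial point, the run follows nondegenerate local minimizers of the relaxations (Theorem 2). This is the main result. To our knowledge it is the first saddle avoidance theorem for a first-order growing-penalty method that needs no constraint qualification.
- For $C^2$ data, a feasible limit of such a run is a strict local minimizer of the original problem if it lies outside a nowhere dense subset of the feasible set, or if the local sets are polyhedral and LICQ holds there (Theorem 3).
- With $\rho_k\propto k^{2/3}$ and a feasible limit, the KKT residuals of the last iterate are asymptotically $O(k^{-1/3})$ (Theorem 4).

Section II states the problem, Section III the method, and Section IV the analysis. Section V gives examples and Section VI concludes.

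## II. The Problem and Main Notations

### A. Notations

Norms are Euclidean. The letter $C$ denotes a positive constant that may change from line to line.

*Tame* means globally subanalytic. Semialgebraic functions and restrictions of real-analytic functions to closed balls are tame. We use cell decomposition, definable choice, dimension theory and Sard's theorem for tame sets [16].

A statement holds for *generic* $v\in\mathbb R^d$ if it holds outside a tame set of dimension less than $d$, which has measure zero. This set may depend on the data and on the ball $K$ below, but not on the step, the schedule or the initial point.

### B. The Problem

Let $\mathcal N_i$ consist of agent $i$ and its neighbors in an undirected network. We consider

$$
\begin{aligned}
\min_{x\in\mathbb R^d}\ & f_v(x)=\sum_{i=1}^N\big[f_i(x_i)+\phi_i(\{x_j\}_{j\in\mathcal N_i})-\langle v_i,x_i\rangle\big]\\
\text{s.t. }& h_i(\{x_j\}_{j\in\mathcal N_i})=0,\quad x_i\in\mathcal X_i,\quad i=1,\dots,N .
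\end{aligned}\tag{1}
$$

This is the problem of [1] with a linear price $v$ made explicit. Write $f$ for the cost at $v=0$, $h=(h_i)$, $\mathcal X=\prod_i\mathcal X_i$, and $S$ for the feasible set. We assume:

- **(A1)** $f_i$, $\phi_i$ and $h_i$ have locally Lipschitz derivatives and are tame on every closed ball.
- **(A2)** Each $\mathcal X_i$ is nonempty, compact, convex and tame.

**Remark 1.** Only the price is taken generic. The constraints may be arbitrarily degenerate. The agents obtain a generic price with probability one by adding arbitrarily small independent random vectors with densities to the $v_i$.

### C. Problem Reformulation

Giving each constraint a slack, penalizing the slacks quadratically, and eliminating them yields

$$
P_\rho=f_v+\rho g,\qquad g(x)=\tfrac12\|h(x)\|^2+\tfrac12\operatorname{dist}^2(x,\mathcal X).\tag{2}
$$

The function $g$ is coercive, is tame on balls, has a locally Lipschitz gradient, and vanishes exactly on $S$.

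## III. Proximal Linearization with a Growing Penalty

> **Algorithm 1.** Choose $x^0$, $\rho_0>0$ and $\tau>0$. For $k=0,1,\dots$, each agent $i$ performs the following steps.
>
> 1. **Multiplier estimates:** $\lambda_i^k=\rho_kh_i(x^k)$ and $\mu_i^k=\rho_k\big(x_i^k-\operatorname{Proj}_{\mathcal X_i}x_i^k\big)$.
> 2. **Exchange with neighbors:** form, at $x^k$,
> $$w_i^k=\nabla f_i-v_i+\mu_i^k+\sum_{j\in\mathcal N_i}\big[\nabla_{x_i}\phi_j+(\nabla_{x_i}h_j)^T\lambda_j^k\big].$$
> 3. **Primal update:** $x_i^{k+1}=\arg\min_{x_i}\big\{\langle w_i^k,x_i\rangle+\frac{\rho_k}{2\tau}\|x_i-x_i^k\|^2\big\}$.
> 4. **Penalty update:** $\rho_{k+1}=\rho_k+\delta_k$.

In compact form,

$$
x^{k+1}=x^k-t_kw^k,\qquad w^k=\nabla P_{\rho_k}(x^k),\qquad t_k=\tau/\rho_k.\tag{3}
$$

We call $w^k$ the *residual*. Fix a closed ball $K$ with $\mathcal X$ in its interior, and let $L_f,L_g$ be Lipschitz constants of $\nabla f,\nabla g$ on $K$. The parameters satisfy:

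- **(A3)** $0\le\delta_k\le\delta$ for some $\delta$, and $\rho_k\to\infty$.
- **(A4)** $\tau L<1$, where $L=L_g+L_f/\rho_0$.

Thus $\sum_kt_k=\infty$, and $\nabla P_\rho$ is $L\rho$-Lipschitz on $K$ for $\rho\ge\rho_0$. A run is *confined* if all its iterates lie in $K$.

## IV. Performance and Convergence Analysis

Assumptions (A1)–(A4) hold throughout. From now on, $i$ and $j$ label branches rather than agents.

### A. Definitions and Lemmas

A *unit* is an analytic function without zeros. A local minimizer on a manifold is *nondegenerate* if the Hessian in a chart is positive definite. We use three known results.

**Lemma 1** (Puiseux theorem with parameters [17], [18]). *Let $\varphi:\mathbb R^d\times(0,1)\to\mathbb R$ be tame. There is an integer $p\ge1$ such that, for generic $v$, the function $\varphi(w,s^p)$, for $s>0$ and $(s,w)$ near $(0,v)$, is either identically zero or equal to $s^qu(s,w)$. Here $q\in\mathbb Z$ and $u$ is a unit near $(0,v)$.*

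**Lemma 2** (Łojasiewicz inequality [19]). *For each $g^*\in\mathbb R$ there are $c>0$ and $\theta\in(0,1)$ such that $\|\nabla g(x)\|\ge c|g(x)-g^*|^\theta$ whenever $x\in K$ and $|g(x)-g^*|$ is small.*

**Lemma 3** (Thom stratification [20]). *The set $S=g^{-1}(0)$ has a finite partition into tame $C^2$ manifolds $M$, called strata, with the following property. If $x_n\to x\in M$, $\rho_n>0$ and $\rho_n\nabla g(x_n)\to\nu$, then $\nu$ is normal to $M$ at $x$.*

Fix such a partition. Let $\Sigma$ be the set of $x\in S$ whose stratum is not a neighborhood of $x$ in $S$. The strata are locally closed and finite in number, so $\Sigma$ is nowhere dense in $S$. It does not depend on the cost.

### B. Convergence to Local Minimizers

We first give Propositions 1–7 and then the main theorems.

**Proposition 1.** *Suppose that $K$ contains all points within distance $1$ of $\{g\le G\}$, and that $\tau(\|\nabla f_v\|/\rho_0+\|\nabla g\|)\le1$ on $K$. If $x^0\in K$ and*

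$$
g(x^0)+\big(f_v(x^0)-\min_Kf_v\big)/\rho_0\le G,\tag{4}
$$

*then $g(x^k)\le G$ for all $k$. In particular, the run is confined.*

*Proof:* See Appendix A.

**Proposition 2.** *For generic $v$ there are an integer $p\ge1$, a number $s_0\in(0,1)$, a ball $W=\{\|w\|\le r\}$, and finitely many maps $X^j(s,w)$, analytic near $[0,s_0]\times W$, such that the following holds for $0<s\le s_0$, $\rho=s^{-p}$ and $w\in W$.*

*(a) The solutions $x\in K$ of $\nabla P_\rho(x)=w$ are exactly the distinct points $X^j(s,w)$.*

*(b) The functions $\Psi^j=\langle w,X^j\rangle-P_\rho(X^j)$ satisfy $\nabla_w\Psi^j=X^j$. For $i\ne j$, the difference $\Psi^i-\Psi^j$ is $s^{m_{ij}}$ times a unit, with $m_{ij}\in\mathbb Z$.*

*(c) Each $B=D_wX^j$ equals $\sum_{l=1}^db_le_le_l^T$, where the $e_l$ are orthonormal and analytic, and $b_l$ is $s^{q_l}$ times a unit. Moreover $q_l\in\{0,\dots,p\}$, $|b_l|\ge1/(L\rho)$, and $\nabla^2P_\rho(X^j)$ exists and equals $B^{-1}$.*

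*(d) $\nabla g(X^j(0,w))=0$, and $g(X^j(0,w))$ does not depend on $w$.*

*Proof:* See Appendix B.

**Remark 2.** We call $X^j$ a *branch*. The signs of its $b_l$ are constant. It is *minimizing* if they are all positive, and a *saddle branch* otherwise. Since $B$ is bounded, there is $c_0>0$ with $1/|b_l|\ge c_0$ on all branches. We set $m_{jj}=\infty$ and $s_k=\rho_k^{-1/p}$, and say that $x^k$ *lies on* branch $j$ if $x^k=X^j(s_k,w^k)$. Note that

$$
0\le s_k-s_{k+1}\le C\delta_ks_kt_k.\tag{5}
$$

**Proposition 3.** *After shrinking $r$, each branch $X$ satisfies, uniformly in $s$ and for $w,w+a\in W$,*

$$
\|D_w^2X(s,w)[a,a]\|\le C\|a\|\,\|B(s,w)a\|.\tag{6}
$$

*With $x=X(s,w)$, $x'=X(s,w+a)$ and $B=B(s,w)$,*

$$
\|x'-x-Ba\|\le C\|a\|\,\|Ba\|\le\tfrac13\|Ba\|,\tag{7}
$$

$$
|P_\rho(x')-P_\rho(x)|\le2\max\{\|w\|,\|w+a\|\}\,\|x'-x\|.\tag{8}
$$

*Proof:* See Appendix C.

**Remark 3.** Inequality (6) resembles generalized self-concordance [21], but $B$ may be indefinite. It makes linearization accurate in relative error, although the condition number of $B$ may be unbounded.

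**Proposition 4.** *Let $v$ be generic. Along a confined run, $g(x^k)$ converges to some $g^*$. Put $\bar P_\rho=P_\rho-\rho g^*$. Then*

$$
\bar P_{\rho_{k+1}}(x^{k+1})\le\bar P_{\rho_k}(x^k)-\tfrac12t_k\|w^k\|^2+o(t_k)(1+\|w^k\|),\tag{9}
$$

$$
\liminf_k\|w^k\|=0,\qquad\|w^{k+1}\|\le3\|w^k\|+o(1).\tag{10}
$$

*On each branch containing infinitely many iterates, $\rho\,(g(X^j)-g^*)\to0$ as $s\to0$, uniformly in $w$.*

*Proof:* See Appendix D.

**Proposition 5.** *For generic $v$, every confined run satisfies $w^k\to0$ and eventually lies on a single branch.*

*Proof:* See Appendix E.

**Remark 4.** Different branches can have the same limit, and their values can differ by much less than the energy added by the penalty updates. The proof therefore separates them one power of $s$ at a time.

**Proposition 6.** *Let $v$ be generic and $\delta_k=O(\rho_k^{-\beta})$ with $\beta\ge0$. Every confined run satisfies $w^k=O(\rho_k^{-\beta})$ and $w^{k+1}-w^k=O(t_k)$.*

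*Proof:* See Appendix F.

**Proposition 7.** *Fix a generic $v$, a schedule $(\rho_k)$, a branch, and $D>0$. There are $\eta>0$ and $n_0$ with the following property. Suppose that two confined runs lie on this branch for all $k\ge n$, where $n\ge n_0$, and that both satisfy*

$$
\|w^k\|\le\eta,\qquad\|w^{k+1}-w^k\|\le Dt_k\qquad(k\ge n).\tag{11}
$$

*Then, marking the second run by tildes,*

$$
\langle x^n-\tilde x^n,\,w^n-\tilde w^n\rangle\ge-\tfrac{c_0}2\|x^n-\tilde x^n\|^2.\tag{12}
$$

*Proof:* See Appendix G.

**Remark 5.** The gradient is thus nearly monotone on the set of points attracted to a branch. This takes the place of the stable manifold theorem.

**Theorem 1** (Convergence). *Let $v$ be generic. For any increments satisfying (A3), possibly chosen adaptively, every confined run converges to a point $x^*$, and $w^k\to0$. Moreover $\nabla g(x^*)=0$. There is $G_0>0$, depending only on the constraints, such that $x^*$ is feasible whenever Proposition 1 applies with $G<G_0$.*

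*Proof:* By Proposition 5, $x^k=X^j(s_k,w^k)\to X^j(0,0)$ for some $j$. This point is critical for $g$ by Proposition 2(d). By coercivity and Sard's theorem, $g$ has no critical value in some interval $(0,G_0)$. If $G<G_0$, then $g(x^*)\le G$ forces $g(x^*)=0$. ∎

**Theorem 2** (Saddle avoidance). *Let $v$ be generic, and fix a schedule satisfying (A3) independently of $x^0$. Outside a Lebesgue-null set of initial points, every confined run eventually lies on a minimizing branch. Consequently:*

*(i) $\nabla^2P_{\rho_k}(x^k)\succeq c_0I$ for all large $k$;*

*(ii) for all large $\rho$, the function $P_\rho$ has a nondegenerate local minimizer $x(\rho)$ such that $\|x^k-x(\rho_k)\|\le C\|w^k\|$ for large $k$, and $x(\rho)\to x^*$.*

*Proof:* Fix a saddle branch, an integer $D\ge1$, and $n\ge n_0$ as in Proposition 7. Let $A$ be the set of the points $x^n$ of confined runs that lie on this branch from time $n$ on and satisfy (11).

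At each $x\in A$, the Hessian of $P_{\rho_n}$ has an eigenvector $e$ with eigenvalue at most $-c_0$. Hence

$$
\langle y-x,\nabla P_{\rho_n}(y)-\nabla P_{\rho_n}(x)\rangle<-\tfrac{c_0}2\|y-x\|^2
$$

for all $y\neq x$ near $x$ such that $y-x$ lies in a narrow open cone around $e$. By (12), no such $y$ belongs to $A$. So no point of $A$ is a density point of $A$, and $A$ is null by Lebesgue's density theorem for outer measure.

Each map $x\mapsto x-t_k\nabla P_{\rho_k}(x)$ multiplies distances in $K$ by at least $1-\tau L>0$. Thus $x^n\mapsto x^0$ is Lipschitz on $A$, and the corresponding initial points form a null set.

By Proposition 5, and Proposition 6 with $\beta=0$, every confined run that ends on a saddle branch belongs to one of these countably many families. All other confined runs end on a minimizing branch $X$. Statements (i) and (ii) follow from Proposition 2(c), with $x(\rho)=X(\rho^{-1/p},0)$. ∎

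**Remark 6.** The point $x(\rho)$ is a strict local minimizer of the cost over the sub-feasible region $\{g\le g(x(\rho))\}$. The next theorem passes from these regions to $S$.

**Theorem 3** (Local optimality). *Let $f$ and $h$ be $C^2$, let $v$ be generic, and fix the schedule in advance. For almost every $x^0$ whose run is confined and has a feasible limit $x^*$, the following holds.*

*(i) $x^*$ is a nondegenerate local minimizer of $f_v$ on its stratum. If $x^*\notin\Sigma$, it is a strict local minimizer of (1).*

*(ii) If $\mathcal X$ is polyhedral and LICQ holds at $x^*$ for $h$ and the active facets, then $x^*$ is a strict local minimizer of (1).*

*Proof:* By Theorem 2, $x^*=X(0,0)$ for a minimizing branch $X$, so $B_0=B(0,0)\succeq0$. By Proposition 2(d), $X(0,w)\in S$ for all $w\in W$.

The limits of the branches are tame functions of the price $v+w$ (Appendix B). Exclude the prices on the boundaries of the preimages of the strata and, in case (ii), of the relative interiors of the faces of $\mathcal X$. These form a tame set of dimension less than $d$. Then $X(0,w)$ stays in the stratum of $x^*$, and in its open face, for small $w$.

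*(i)* Let $M$ be the stratum of $x^*$. There is nothing to prove if $\dim M=0$. Otherwise, by Lemma 3,

$$
w-\nabla f_v(X(0,w))=\lim_{s\to0}\rho\nabla g(X(s,w))\tag{13}
$$

is normal to $M$. Write $X(0,w)=\varphi(y(w))$ in a $C^2$ parametrization $\varphi$ of $M$. Then

$$
\nabla(f_v\circ\varphi)(y(w))=D\varphi(y(w))^Tw .
$$

So $y(0)$ is critical, and differentiation at $w=0$ gives $H\,Dy=D\varphi^T$, where $H$ is the Hessian of $f_v\circ\varphi$. Since $D\varphi^T$ is onto, $H$ is invertible. Finally, $D\varphi\,H^{-1}D\varphi^T=B_0\succeq0$ gives $H\succ0$.

*(ii)* For small $w$, LICQ holds at $X(0,w)$. For small $s$, the vector $\rho\nabla g(X(s,w))$ is a combination of the gradients of $h$ and, with nonnegative coefficients, of the outer normals active at $X(0,w)$. By linear independence and (13), the coefficients converge. Thus $x^*$ is a KKT point, and (13) is normal to the manifold cut out by the active constraints. The argument in (i) gives a positive definite Hessian on that manifold.

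It remains to check strict complementarity. If $a$ constraints are active, the prices that admit a KKT point with LICQ and a zero multiplier on an active facet form a tame set of dimension at most $(d-a)+(a-1)<d$. After excluding them, the second-order sufficient conditions hold at $x^*$. ∎

### C. Convergence Rate

**Theorem 4** (Last-iterate rate). *Let $v$ be generic and $\delta_k=O(\rho_k^{-\beta})$ with $\beta>0$. Every confined run with a feasible limit satisfies*

$$
\|w^k\|=O(\rho_k^{-\beta}),\qquad\|h(x^k)\|+\operatorname{dist}(x^k,\mathcal X)=o(\rho_k^{-1/2}),
$$

*and $\|x^k-x^*\|=O(\rho_k^{-\min\{\beta,1/p\}})$. For $\rho_k=\rho_0(k+1)^{2/3}$, the stationarity and feasibility residuals are both $O(k^{-1/3})$.*

*Proof:* The first bound is Proposition 6. The second follows from Propositions 4 and 5 with $g^*=0$. The third holds because the branch is Lipschitz in $(s,w)$. The stated schedule has $\beta=1/2$. ∎

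**Remark 7.** The constants depend on the problem and the run. Theorem 4 is an asymptotic rate, not a worst-case complexity bound like those in [4], [5].

## V. Examples

All examples are analytical. In Sections V-A and V-B, $\mathcal X=[-1,1]^d$.

### A. An Example without Multipliers

Let one agent hold $h_1=x_3-(x_2-x_1^2)^2$ and another $h_2=x_3$. Each constraint is regular, but their gradients coincide along the whole feasible parabola. An interior KKT point would satisfy $\partial_1f=v_1$ and $\partial_2f=v_2$ on this curve. For generic $v$ there is no such point.

Inside the box, $\nabla g$ is a combination of $\nabla x_3$ and $\nabla(x_2-x_1^2)$. The interior arc of the parabola can therefore serve as one stratum. For a tame $C^2$ cost, Theorem 3 shows that, from almost every start, a limit on this arc is a strict local minimizer, although no multiplier exists there.

### B. Necessity of the Restrictions

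*1) Genericity.* Take $f=x_1^3$, $h=x_2$ and $v=0$. Starts near the origin with $x_1^0>0$ converge to the origin, which is not a local minimizer.

*2) Growth of the penalty.* Take $f=0$, $h=x_2$, $v_1\ne0$ and $\rho_k=\rho_0(k+1)^\kappa$ with $\kappa>1$. Inside the box, $x_1$ moves by only $\tau v_1\sum_k1/\rho_k$. For large $\rho_0$, starts near the origin end at nonstationary points. So the range $0<\kappa\le1$ allowed by (A3) is sharp among power laws.

*3) The set $\Sigma$.* Take $f=0$ and $h=x_2(x_1^2+x_2^2)$, so that $S$ is the segment $x_2=0$. The function $g_0=h^2/2$ is homogeneous of degree six. At $(0,1)$ it has gradient $(0,3)$ and Hessian $\operatorname{diag}(2,15)$. For $v$ near $(0,3)$, the equation $\nabla g_0(y)=v$ therefore has a nearby solution $y_v$ with positive definite Hessian.

Inside the box, the variables $y^k=\rho_k^{1/5}x^k$ obey

$$
y^{k+1}=(1+O(1/\rho_k))\big[y^k-\tau\rho_k^{-4/5}(\nabla g_0(y^k)-v)\big].
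$$

The bracket contracts a small ball around $y_v$ by a factor $1-c\rho_k^{-4/5}$, so this ball is invariant when $\rho_0$ is large. An open set of starts thus converges to the origin. If $v_1\ne0$, the origin is not a local minimizer on $S$.

*4) A schedule fixed in advance.* Take $f=-x_1^2/2+x_1x_2-x_2$, $h=x_2$, $\tau=1/4$ and any small $v$. Put $c=1+v_1+v_2$, $A_k=\rho_k(x_1^k+v_1)/c$ and $Y_k=\rho_kx_2^k/c$. Inside the box,

$$
A_{k+1}=\Big(1+\frac{\delta_k}{\rho_k}\Big)\Big(A_k+\frac{A_k-Y_k}{4\rho_k}\Big),\qquad
Y_{k+1}=\Big(1+\frac{\delta_k}{\rho_k}\Big)\frac{3Y_k+1-A_k/\rho_k}{4}.
$$

Let $\delta_k=1$ if $A_k<1/2$, and $\delta_k=0$ otherwise. Take $\rho_0$ large and $(A_k,Y_k)\in[0.4,0.6]\times[0.9,1.1]$. Then $A_k$ increases when $A_k<1/2$ and decreases otherwise, each time by an amount of order $1/\rho_k$, while $Y_k$ stays in its interval. Hence the rectangle is invariant and $\rho_k\to\infty$.

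An open set of starts therefore converges to $(-v_1,0)$, the strict *maximizer* of the cost on $S$. An adaptive additive rule can stabilize a saddle of the relaxation.

### C. Application: Multi-zone HVAC Control

The heating, ventilation and air-conditioning problem in [1] has a polynomial cost and box bounds on the temperatures and air flows. Its bilinear thermal dynamics have the form $H(x)=b$, where $b$ collects the additive thermal loads.

By Sard's theorem, a generic $b$ is a regular value of $H$ on every open face of the box. LICQ then holds at every feasible point. Fix such loads, a generic price, and a schedule satisfying (A3), and choose the parameters as in (A4) and Proposition 1 with $G<G_0$. By Theorems 1 and 3(ii), Algorithm 1 converges to an exactly feasible strict local minimizer from almost every start satisfying (4).

## VI. Conclusion

For tame problems with a generic linear cost term, confined runs of proximal linearization with an additively growing penalty converge without any constraint qualification. With a schedule fixed in advance, almost all of them follow local minimizers of the relaxations. For $C^2$ data, their feasible limits outside $\Sigma$ are strict local minimizers. The analysis does not cover the dual recursion of PLDM or exceptional prices, and both remain open.

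## Appendix: Proofs of Propositions 1–7

### A. Proof of Proposition 1

If $x^k,x^{k+1}\in K$, the descent lemma and (A4) give

$$
P_{\rho_k}(x^{k+1})\le P_{\rho_k}(x^k)-\tfrac12t_k\|w^k\|^2.\tag{14}
$$

Put $F_k=g(x^k)+(f_v(x^k)-\min_Kf_v)/\rho_k$. Since $\rho_{k+1}\ge\rho_k$, (14) implies $g(x^{k+1})\le F_{k+1}\le F_k$. Steps from $K$ have length at most $1$, so $g(x^k)\le G$ implies $x^{k+1}\in K$. The claim follows by induction. ∎

### B. Proof of Proposition 2

The tame set

$$
\{(u,\varepsilon,x)\in\mathbb R^d\times(0,1)\times K:\ \nabla f(x)+\varepsilon^{-1}\nabla g(x)=u\}
$$

is parametrized by $(\varepsilon,x)$, so it has dimension $d+1$. Take a compatible $C^1$ cell decomposition. Over each open cell of $u$-space, the first band $0<\varepsilon<\bar\varepsilon(u)$ also has dimension $d+1$. The part of the set above this band therefore consists of finitely many disjoint graphs of tame $C^1$ maps $X^j$. Writing $u=v+w$ and $\rho=1/\varepsilon$ gives (a).

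The chain rule gives $\nabla_w\Psi^j=X^j$, so $B$ is symmetric. The Lipschitz bound

$$
\|w-w'\|\le L\rho\,\|X^j(s,w)-X^j(s,w')\|\tag{15}
$$

gives $|b_l|\ge1/(L\rho)$. Hence $X^j(s,\cdot)$ is a local diffeomorphism with inverse $\nabla P_\rho$, which proves the Hessian formula.

Choose the eigenvalues and an orthonormal eigenbasis of $B$ as tame functions of $(u,\varepsilon)$. Apply Lemma 1, with a common $p$, to the coordinates of $X^j$ and $e_l$, to $b_l$, and to $\Psi^i-\Psi^j$. Then take $s_0$ and $r$ small.

The bounded functions $X^j$ and $e_l$ involve no negative powers of $s$, so they are analytic at $s=0$. Then $B$ is bounded, which gives $q_l\ge0$, and (15) gives $q_l\le p$. The difference $\Psi^i-\Psi^j$ is not identically zero, because its gradient is $X^i-X^j\ne0$. This proves (b) and (c).

Finally, $\nabla g(X^j)=(w-\nabla f_v(X^j))/\rho\to0$. So $g(X^j(0,\cdot))$ has zero derivative, which proves (d). ∎

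### C. Proof of Proposition 3

By symmetry of the third derivative of $\Psi$, for any vector $u$,

$$
\langle D_w^2X[a,a],u\rangle=a^T(\partial_uB)a=\sum_l\big[(\partial_ub_l)\langle e_l,a\rangle^2+2b_l\langle e_l,a\rangle\langle\partial_ue_l,a\rangle\big].
$$

Proposition 2(c) gives $|\partial_ub_l|\le C|b_l|\|u\|$ and $\|\partial_ue_l\|\le C\|u\|$. Also $|b_l\langle e_l,a\rangle|\le\|Ba\|$. This proves (6) for all $a$, and by continuity also at $s=0$.

Put $\psi(\lambda)=B(s,w+\lambda a)a$ for $\lambda\in[0,1]$. By (6), $\|\psi'\|\le C\|a\|\|\psi\|$. Gronwall's inequality gives $\|\psi(\lambda)-Ba\|\le C\|a\|\|Ba\|$. Shrink $r$ so that $2Cr\le1/3$. Integration in $\lambda$ then proves (7).

For (8), use $P_\rho(x')-P_\rho(x)=\int_0^1\langle w+\lambda a,\psi(\lambda)\rangle\,d\lambda$ and $\|\psi(\lambda)\|\le\frac43\|Ba\|\le2\|x'-x\|$. ∎

### D. Proof of Proposition 4

The sequence $F_k$ of Appendix A decreases to a limit $g^*$, and $F_k-g(x^k)\to0$. From $F_k\ge g^*$ we get $\bar P_{\rho_k}(x^k)\ge\min_Kf_v$.

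By Lemma 2,

$$
|g(x)-g^*|=o(\|\nabla g(x)\|)\quad\text{as }g(x)\to g^*,\ x\in K.\tag{16}
$$

By (A4), $\|\nabla P_{\rho_k}(x^{k+1})\|\le2\|w^k\|$, so $\rho_k\|\nabla g(x^{k+1})\|\le2\|w^k\|+C$. This gives the second part of (10). With (16), it also gives

$$
\delta_k|g(x^{k+1})-g^*|=o(t_k)(1+\|w^k\|).
$$

Adding (14) proves (9). If $\|w^k\|$ were eventually bounded away from zero, (9) and $\sum t_k=\infty$ would contradict the lower bound on $\bar P$.

On a branch containing infinitely many iterates, Proposition 2(d) gives $g(X^j(0,\cdot))\equiv g^*$. Since $\rho\nabla g(X^j)$ is bounded, (16) proves the last claim. ∎

### E. Proof of Proposition 5

Discard the branches that contain only finitely many iterates. Put $\pi^j(s,w)=\bar P_\rho(X^j(s,w))$. By Propositions 2 and 4, $\pi^j$ is bounded and, uniformly in $w$,

$$
\partial_\rho X^j=o(1/\rho),\qquad\partial_\rho\pi^j=g(X^j)-g^*+\langle w,\partial_\rho X^j\rangle=o(1/\rho).\tag{17}
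$$

When $x^k$ lies on a branch, let $\Pi_q^k$ be the orthogonal projection onto the span of its vectors $e_l(s_k,w^k)$ with $q_l<q$. We prove the following statement for $q=0,\dots,p+1$.

> **H(q).** There is $r_q\in(0,r]$ such that, with $I_q=\{k:\|w^k\|\le r_q\}$:
>
> (a) any two branches $i,j$ visited at large times in $I_q$ have $m_{ij}\ge q$;
>
> (b) $\Pi_q^kw^k\to0$ along $I_q$.

Each $I_q$ is infinite by (10). H(0) holds because $\Psi^i-\Psi^j$ is bounded and $\Pi_0^k=0$.

Assume H(q) with $q\le p$, and fix a branch $j$ visited infinitely often along $I_q$. Let $\eta>0$ be small. Below, constants do not depend on $\eta$, and $k$ is large depending on $\eta$.

*Step 1: a Lyapunov function at scale $s^q$.* We subtract a McShane extension [22] of the values on the center of branch $j$:

$$
\Lambda_k(x)=\min_{\|u\|\le\eta}\big\{\pi^j(s_k,u)+2\eta\|x-X^j(s_k,u)\|\big\},\qquad
V_k=\frac{\bar P_{\rho_k}(x^k)-\Lambda_k(x^k)}{s_k^q}.
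$$

The function $\Lambda_k$ is $2\eta$-Lipschitz. By (8), it equals $\pi^j(s_k,u)$ at $X^j(s_k,u)$ when $\|u\|\le\eta$. By (17), $\sup|\Lambda_{k+1}-\Lambda_k|=o(t_k)$. Thus (9) shows that the numerator of $V_k$ increases in one step by at most

$$
-\tfrac12t_k\|w^k\|^2+2\eta t_k\|w^k\|+o(t_k)(1+\|w^k\|)\le t_k\big(5\eta^2-\tfrac14\|w^k\|^2\big).
$$

Put $\hat t_k=t_k/s_k^q\in[t_k,\tau]$. The factor $(s_k/s_{k+1})^q$ equals $1$ if $q=0$. Otherwise it is $1+O(t_k)=1+o(\hat t_k)$. So for any fixed $R>0$,

$$
V_k\le R\quad\Longrightarrow\quad V_{k+1}\le V_k+\hat t_k\big(6\eta^2-\tfrac14\|w^k\|^2\big).\tag{18}
$$

*Step 2: its values on the branches.* If $m_{ij}\ge q$, the function $s^{-q}(\Psi^j-\Psi^i)$ is analytic. Let $\gamma_i$ be its value at $(0,0)$, and let $\Gamma$ be the finite set of these values.

Let $k\in I_q$, with $x^k$ on branch $i$, and put $u=\Pi_q^kw^k$. By H(q), $\|u\|\le\eta$. Also $\|B(s_k,w^k)(u-w^k)\|\le Cs_k^q\|w^k\|$. Hence (7) and (8) give

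$$
\|x^k-X^i(s_k,u)\|\le Cs_k^q\|w^k\|,\qquad|\bar P_{\rho_k}(x^k)-\pi^i(s_k,u)|\le Cs_k^q\|w^k\|^2.
$$

By Proposition 2(b), at $(s_k,u)$ we have $\|X^i-X^j\|\le Cs_k^q$ and

$$
\pi^i-\pi^j=\Psi^j-\Psi^i+\langle u,X^i-X^j\rangle=s_k^q\big(\gamma_i+O(\eta)\big).
$$

Moreover $|\Lambda_k(x^k)-\pi^j(s_k,u)|\le2\eta\|x^k-X^j(s_k,u)\|\le C\eta s_k^q$. Combining these estimates,

$$
|V_k-\gamma_i|\le C_1(\|w^k\|^2+\eta).\tag{19}
$$

*Step 3: proof of H(q+1)(a).* This is a no-upcrossing argument of the kind used in stochastic approximation [23]. Let $\Delta\in(0,1]$ be a lower bound for the gaps in $\Gamma$, and put $R=\max\Gamma+1$. Take $\eta$ so small that

$$
10C_1\eta<\Delta,\qquad\eta\le r_q^2,\qquad24\eta\le1,\qquad6\tau\eta\le C_1 .
$$

Suppose $V_k\le R$. By (18), $V_{k+1}\le V_k+C_1\eta$. If also $\operatorname{dist}(V_k,\Gamma)\ge2C_1\eta$, then $\|w^k\|^2\ge\eta$, either because $k\notin I_q$ or by (19). In that case $V_{k+1}\le V_k$. So for each $\gamma\in\Gamma$, both half-lines $(-\infty,\gamma+3C_1\eta]$ and $(-\infty,\gamma-2C_1\eta]$ are forward invariant at large times.

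By (10) and (19), some $\gamma\in\Gamma$ satisfies $|V_k-\gamma|<2C_1\eta$ infinitely often. Therefore

$$
\gamma-2C_1\eta<V_k\le\gamma+3C_1\eta\quad\text{for all large }k.\tag{20}
$$

Choose $r_{q+1}\le r_q$, independently of $\eta$, with $C_1r_{q+1}^2\le\Delta/2$. By (19) and (20), all branches visited at large times in $I_{q+1}$ have $\gamma_i=\gamma$. For two of them, $s^{-q}(\Psi^i-\Psi^{i'})$ vanishes at $(0,0)$. Hence $m_{ii'}\ge q+1$.

*Step 4: proof of H(q+1)(b).* Let $k\in I_{q+1}$, with $x^k$ on branch $i$. Choose $k'>k$ with $1\le\sum_{n=k}^{k'-1}\hat t_n\le1+\tau$. By (18) and (20),

$$
\sum_{n=k}^{k'-1}\hat t_n\|w^n\|^2\le C\eta .
$$

So some $n\in[k,k')$ has $\|w^n\|\le C\sqrt\eta$, and $n\in I_{q+1}$ when $\eta$ is small. The Cauchy–Schwarz inequality and (5) give

$$
\|x^n-x^k\|\le C\sqrt\eta\,s_k^q,\qquad s_k-s_n\le Cs_k^{q+1}.
$$

By Step 3 and Proposition 2(b), the branch of $x^n$ is within $Cs_k^{q+1}$ of branch $i$. Therefore $\|X^i(s_k,w^n)-X^i(s_k,w^k)\|\le C\sqrt\eta\,s_k^q$, and (7) yields

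$$
\|B(s_k,w^k)(w^n-w^k)\|\le C\sqrt\eta\,s_k^q .
$$

For $q_l\le q$ we have $|b_l|\ge s_k^q/C$. Thus $\|\Pi_{q+1}^kw^k\|\le\|w^n\|+C\sqrt\eta\le C\sqrt\eta$. Since $\eta$ is arbitrary, H(q+1) holds.

*Conclusion.* Since $\Pi_{p+1}^k=I$, we have $w^k\to0$ along $I_{p+1}$. By (10), $k+1\in I_{p+1}$ for every large $k\in I_{p+1}$. Hence $w^k\to0$.

Now join $(\rho_k,x^k)$ to $(\rho_k,x^{k+1})$, and then to $(\rho_{k+1},x^{k+1})$, by segments. For large $k$, $\|\nabla P_\rho\|<r$ along this path. Over $[\rho_k,\rho_{k+1}]$ the branches are disjoint compact subsets of $(\rho,x)$-space. The path therefore lies in a single branch. ∎

### F. Proof of Proposition 6

Work on the final branch, with $k$ large, and evaluate $B,b_l,e_l$ at $(s_k,w^k)$. Put $z^k=B^{-1}w^k$ and $a=\nabla P_{\rho_k}(x^{k+1})-w^k$. The path at the end of Appendix E shows that $X(s_k,w^k+a)=x^k-t_kw^k$.

By (7), $\|Ba+t_kw^k\|\le Ct_k\|a\|\|w^k\|$. Since $t_k\|B^{-1}\|<1$, we get $\|a+t_kz^k\|\le C\|w^k\|\|a\|=o(\|a\|)$. The penalty update adds $\delta_k\nabla g(x^{k+1})=O(t_k\rho_k^{-\beta})$ to the residual. Thus

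$$
w^{k+1}-w^k=-t_kz^k+o(t_k)\|z^k\|+O(t_k\rho_k^{-\beta}).\tag{21}
$$

By (5) and (21), each $e_l$ changes in one step by at most $Ct_k(\|z^k\|+\rho_k^{-\beta})$. As $w^k\to0$, the coordinates $y_l^k=\langle e_l,w^k\rangle$ obey

$$
y_l^{k+1}=(1-t_k/b_l)y_l^k+t_kE_l^k,\qquad|E_l^k|\le o(1)\|z^k\|+C\rho_k^{-\beta}.
$$

Define

$$
\alpha_l=s_k^{-q_l},\qquad\zeta_l^k=\rho_k^\beta\alpha_l|y_l^k|,\qquad Z_k=\max\{R,\zeta_1^k,\dots,\zeta_d^k\}.
$$

Then $\rho_k^\beta\|z^k\|\le CZ_k$. Choose $c>0$ with $4c\alpha_l\le1/|b_l|$, and then $R\ge1$ so large that $\rho_k^\beta|E_l^k|\le cZ_k$ for large $k$.

The weight $\rho_k^\beta\alpha_l$ is nondecreasing and grows in one step by a factor $1+o(t_k\alpha_l)$. Indeed, $\delta_k\to0$ if $\beta>0$, $\alpha_l\to\infty$ if $q_l>0$, and otherwise the weight is constant. Since $t_k/|b_l|<1$, we obtain

$$
\begin{aligned}
b_l>0:&\quad\zeta_l^{k+1}\le(1+o(t_k\alpha_l))(1-3ct_k\alpha_l)Z_k\le Z_k,\\
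b_l<0:&\quad\zeta_l^{k+1}\ge(1+4ct_k\alpha_l)\zeta_l^k-ct_k\alpha_lZ_k.
\end{aligned}
$$

Suppose that, at some large time, $Z_k$ is attained by an index $l$ with $b_l<0$. Then $Z_{k+1}\ge(1+3ct_k\alpha_l)Z_k$, and $Z_{k+1}$ is again attained by such an index. This continues forever.

For the maximizing indices, $\delta_k/\rho_k=o(t_k\alpha_l)$. This is clear if $\beta>0$, and for $\beta=0$ it follows from $\alpha_l\ge R/\|w^k\|\to\infty$. So $Z_k$ grows faster than every power of $\rho_k$. This contradicts $Z_k=O(\rho_k^{\beta+1})$.

Hence, at all large times, $Z_k$ is attained by $R$ or by an index with $b_l>0$. Then $Z_{k+1}\le Z_k$, so $z^k=O(\rho_k^{-\beta})$. Both claims follow from $w^k=Bz^k$ and (21). ∎

### G. Proof of Proposition 7

Put $\vartheta=\eta+s_{n_0}$, which can be made arbitrarily small. Constants may depend on $D$, but not on $\vartheta$ or on the runs. Note that $t_k=O(\vartheta)$.

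Let $B_0=B(0,0)$ and $\mathcal E=\ker B_0$, and define the symmetric trilinear form $T[a,a',u]=\langle D_w^2X(0,0)[a,a'],u\rangle$. By (6) and polarization,

$$
T[a,a',\cdot]=0\quad\text{for }a,a'\in\mathcal E.\tag{22}
$$

A superscript $+$ denotes time $k+1$, no superscript denotes time $k$, and $\Delta$ denotes the increment. Expanding $X(s^+,w^+)-X(s,w)=-tw$ and using (5) and (11) gives $B_0\Delta w=O(\vartheta t)$. Therefore

$$
\operatorname{dist}(\Delta w,\mathcal E)+\operatorname{dist}(\Delta\tilde w,\mathcal E)=O(\vartheta t).\tag{23}
$$

For $\|u\|\le\eta$ and $\|a\|\le Dt$, analyticity and (5) give

$$
B(s^+,u+a)-B(s,u)=T[a,\cdot,\cdot]+O(\vartheta t).\tag{24}
$$

Set $\xi=x-\tilde x$, $\omega=w-\tilde w$ and $\bar w=(w+\tilde w)/2$. Then

$$
\xi^+=\xi-t\omega,\qquad\xi=\bar B\omega,\qquad\bar B=\int_0^1B(s,\tilde w+\lambda\omega)\,d\lambda .
$$

*Step 1: the change in $\omega$.* Integrating (24) with $a=\Delta w$ along the segment from $\tilde w$ to $w$ gives

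$$
x^+-X(s^+,w^+-\omega)=\xi+T[\Delta w,\omega,\cdot]+O(\vartheta t\|\omega\|).
$$

By (22) and (23), the vector $T[\Delta w,\omega,\cdot]$ is within $O(\vartheta t\|\omega\|)$ of $\mathcal E^\perp$. Up to this error it thus equals $B_0u$ for some $u$ with $\|u\|\le Ct\|\omega\|$. Hence

$$
X(s^+,w^+-\omega+u)=x^+-\xi+O(\vartheta t\|\omega\|)=\tilde x^+-t\omega+O(\vartheta t\|\omega\|).
$$

Applying (15) to this point and $\tilde x^+$ gives $\|\omega^+-\omega+u\|\le(\tau L+C\vartheta)\|\omega\|$. For small $\vartheta$, (A4) then implies $\|\omega^+-\omega\|\le\|\omega\|$. In particular,

$$
\langle\omega,\omega^+\rangle\ge0,\qquad\|\omega^+\|\le2\|\omega\|.\tag{25}
$$

*Step 2: an indefinite Lyapunov function.* Indefinite forms are a classical tool in hyperbolic dynamics [24]. Since $\bar B$ is symmetric,

$$
\Delta\langle\xi,\omega\rangle=-t\langle\omega,\omega+\omega^+\rangle-\omega^T(\bar B^+-\bar B)\omega^+ .
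$$

By (24) and (25),

$$
\Delta\langle\xi,\omega\rangle\le-t\|\omega\|^2-T[\Delta\bar w,\omega,\omega^+]+C\vartheta t\|\omega\|^2.\tag{26}
$$

The middle term need not be small, but it almost telescopes. Let $\sigma=B_0^\dagger\xi$, where $\dagger$ denotes the pseudoinverse. Since $\bar B=B_0+O(\vartheta)$ and $\Delta\sigma=O(t\|\omega\|)$, the projections of both $\omega$ and $\omega^+$ onto $\mathcal E^\perp$ equal $\sigma+O(\vartheta\|\omega\|)$. By (22) and (23),

$$
T[\Delta\bar w,\omega,\omega^+]=T[\Delta\bar w,\sigma,\sigma]+O(\vartheta t\|\omega\|^2)=\Delta\big(T[\bar w,\sigma,\sigma]\big)+O(\vartheta t\|\omega\|^2).
$$

Define $Q_k=\langle\xi^k,\omega^k\rangle+T[\bar w^k,\sigma^k,\sigma^k]$. For small $\vartheta$, (26) gives

$$
Q_{k+1}\le Q_k-\tfrac12t_k\|\omega^k\|^2\qquad(k\ge n).
$$

Both residuals tend to zero by Proposition 5, so $Q_k\to0$. Hence $Q_n\ge0$, which gives $\langle\xi^n,\omega^n\rangle\ge-C\eta\|\xi^n\|^2$. Taking $C\eta\le c_0/2$ proves (12). ∎
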